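# Limit Points of a Randomized Penalty Algorithm for Semi-Infinite Programs with Nonconvex Cost

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper examines the randomized penalty algorithm of Tadić, Meyn and Tempo when the constraints are convex but the cost is not. For any admissible step-sizes and penalty parameters, we construct a strictly feasible program with four variables, linear constraints and a quadratic cost on which the algorithm fails. Started at the unique global minimizer, it circles a closed curve containing non-stationary points, with probability as close to one as desired. Under the smoothness and moment conditions of the original analysis, bounded runs almost surely have only stationary limit points if there are at most three variables, or if the constraints admit an error bound whose modulus satisfies the Dini condition. In four or more variables, for the quadratic penalty, power-law parameters and a positive sampling density, the Dini condition cannot be weakened among moduli obeying a mild monotonicity condition.

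**Keywords and phrases:** Semi-infinite programming, stochastic approximation, penalty methods, error bounds, Whitney arcs.

## 1 Introduction

In this paper, we consider the minimization of a smooth function subject to infinitely many convex constraints. Tadić, Meyn and Tempo [14] proposed to sample one constraint at a time and take a gradient step on a penalized cost, with a penalty parameter that grows to infinity. For a convex cost, they showed that bounded runs approach the set of optimizers with probability one. Their theorem needs no constraint qualification and no error bound. Their companion result for feasibility problems does not need convexity either, provided the averaged penalty has no infeasible stationary points. It is therefore natural to expect that, for a nonconvex cost, bounded runs approach the stationary points. We show that this is false, and identify the dimension and the error bound at which it becomes true.

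Several known results support the expectation. Under standard noise conditions, the limit points of stochastic gradient and proximal gradient algorithms applied to a *fixed* problem are stationary (see [3, 10]). Later work on sampled penalties gives rates for convex problems [7], and treats nonconvex costs under linear regularity of the constraints [11]. For more general recursions, stationarity of all limit points is usually deduced from a Sard condition on the stationary values (see [2, 6], and [4] for constrained problems).

Negative results are also available. Whitney [16] found a function that is not constant on an arc of critical points, and such arcs can produce non-critical chain recurrence in gradient flows [9]. Ríos-Zertuche [13] obtained non-critical limit points for the subgradient method on Lipschitz functions. Tao [15] constructed non-convergent runs of a variable-smoothing method, in which all limit points are nevertheless stationary. These results do not settle the present question, since in a penalty algorithm the perturbation cannot be chosen freely: it is the gradient of one convex function, multiplied by a monotone parameter.

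The main idea of this paper is that a growing penalty brings constraints into force in the order of their sampling probabilities. A suitable ordering pushes the iterates uphill along a Whitney-type arc, releases them at the top, and collects them at the bottom. An error bound limits the total work that the constraints can do in this way, and the limit is a Dini integral.

Some of the tools are borrowed. The arc is a snowflake curve of the kind studied in [1, 16]. The distinction between three and four dimensions has a static counterpart in Ferry's work on distance functions [8] (see also [12]). Squared distances are used as Lyapunov functions as in [14], and Moreau envelopes as in [5].

Section 2 describes the algorithm and the assumptions. The example and the convergence criteria are stated in Section 3, and proved in the Appendix.

## 2 Semi-Infinite Programs with Nonconvex Cost

### 2.1 The problem and the algorithm

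Let $g:\mathbb R^p\times\mathbb R^q\to\mathbb R$ be measurable, and continuous in its second argument. The problem is to minimize $f:\mathbb R^p\to\mathbb R$ over
$$D=\{x\in\mathbb R^p: g(x,y)\le0,\ \forall y\in\mathbb R^q\}.$$
We write $\|\cdot\|$ for the Euclidean norm, $d(\cdot,\cdot)$ for its metric, $B_\rho$ for the closed ball of radius $\rho$ about the origin, and $t_+=\max\{t,0\}$. The projection onto a closed convex set $S$ is denoted $\Pi_S$.

Let $\mu$ be a probability measure on $\mathbb R^q$ with full support, and let $h$ be a continuous function that is zero on $(-\infty,0]$ and positive on $(0,\infty)$. By [14, Theorem 1], $D$ is the zero set of
$$\psi(x)=\int h(g(x,y))\,\mu(dy).$$
Given $X_0\in\mathbb R^p$ and independent samples $Y_1,Y_2,\dots$ from $\mu$, the algorithm is
$$X_{n+1}=X_n-\gamma_{n+1}\big(\nabla f(X_n)+\delta_{n+1}h'(g(X_n,Y_{n+1}))\nabla_xg(X_n,Y_{n+1})\big).\tag{1}$$
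It is studied under the following assumptions:

**A1** *$\gamma_n,\delta_n>0$, the sequence $\{\delta_n\}$ is non-decreasing and unbounded, $\sum\gamma_n=\infty$, and $\sum\gamma_n^2\delta_n^2<\infty$.*

**A2** *$\nabla f$ is locally Lipschitz continuous.*

**A3** *$D\ne\emptyset$, and $h$ and each $g(\cdot,y)$ are convex and differentiable. For each $\rho$ there is $\phi_\rho\in L^4(\mu)$ such that, on $B_\rho$, the number $\phi_\rho(y)$ bounds $h(g(\cdot,y))$, $h'(g(\cdot,y))$ and $\nabla_xg(\cdot,y)$, and is a Lipschitz constant for the last two.*

These are the hypotheses of [14, Theorem 4], without convexity of $f$ or existence of an optimizer. Under A3, $\psi$ is convex and may be differentiated under the integral sign. The standard example of the design parameters is
$$h(t)=t_+^2,\qquad\gamma_n=n^{-c_1},\qquad\delta_n=n^{c_2},\qquad 0<c_2<c_1-\tfrac12\le\tfrac12.\tag{2}$$

### 2.2 Stationary points and error bounds

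The set of stationary points is
$$K=\{x\in D:\nabla f(x)^T(x'-x)\ge0,\ \forall x'\in D\}.$$

A *modulus* is a continuous non-decreasing function $\omega:\mathbb R_+\to\mathbb R_+$ with $\omega(0)=0$. The constraints have *error bound $\omega$* if for each $\rho$ there is $C_\rho<\infty$ with
$$d(x,D)\le C_\rho\,\omega(\psi(x)),\qquad x\in B_\rho.\tag{3}$$
The *Dini condition* is
$$\int_0^1\frac{\omega(s)}{s}\,ds<\infty.\tag{4}$$
Linear regularity corresponds to $\omega(s)=\sqrt s$. Every Hölder modulus satisfies (4), while $(\log(1/s))^{-c}$ does so exactly when $c>1$.

We call $\omega$ *regular* if $\omega(s)\log^2(1/s)$ is non-increasing on some interval $(0,s_0)$. This covers borderline moduli such as $1/\log(1/s)$ and $1/(\log(1/s)\log\log(1/s))$.

## 3 Limit Points of the Algorithm

### 3.1 An example in four variables

Write $x=(u,z)\in\mathbb R^3\times\mathbb R$, and let
$$f_0(x)=z-\|u\|^2,\qquad x^*=(1,0,0,0).$$

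**Theorem 1.** *There exist a compact convex set $D_0\subset\mathbb R^4$ and a closed curve $\Lambda\subset D_0$ with the following properties. The point $x^*$ lies on $\Lambda$ and is the unique minimizer of $f_0$ over $D_0$, and $\Lambda$ contains an open segment of non-stationary points.*

*Moreover, let $\mu$ have a strictly positive density on $\mathbb R^q$, $q\ge1$. Let $h$ be convex with locally Lipschitz derivative, let A1 hold, and let $\eta>0$. Then there exist $\kappa>0$ and a function $g$, affine in $x$ with bounded $C^\infty$ coefficients, such that:*

*(i) $D=D_0$, A3 holds, and $\sup_yg(x^\circ,y)<0$ for some $x^\circ$.*

*(ii) For $f=\kappa f_0$ and each $X_0$ in a neighborhood of $x^*$, with probability at least $1-\eta$ the sequence (1) is bounded and its set of limit points is $\Lambda$.*

The feasible set and the curve are fixed. Only the scale of the cost and the description of $D_0$ by inequalities depend on the design parameters and on $\eta$. Noise is not the cause of the failure: the same proof applies when the exact gradient $\nabla\psi$ is used in (1).

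The proof of Theorem 1 is given in the Appendix.

### 3.2 Sharp conditions for convergence

The next result shows that any such example needs at least four variables and a very weak error bound. It makes no Sard assumption, and imposes nothing on the parameters beyond A1.

**Theorem 2.** *Suppose that A1–A3 hold, and that either*

*(a) the constraints have an error bound satisfying (4), or*

*(b) $p\le3$.*

*Then, w.p.1 on the event $\{\sup_n\|X_n\|<\infty\}$, the sequence $f(X_n)$ converges and $d(X_n,K)\to0$.*

For regular moduli and the standard parameters, condition (a) cannot be improved.

**Theorem 3.** *In Theorem 1, suppose that the design parameters are given by (2), and let $\omega$ be a regular modulus violating (4). Then $\kappa$ and $g$ can be chosen so that, in addition, the constraints have error bound $\omega$.*

Both theorems are proved in the Appendix. Since the example extends to $p>4$ by adding variables on which $f$ and $g$ do not depend, we obtain the following criterion.

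**Corollary 1.** *Fix $p$, a measure $\mu$ with strictly positive density, parameters as in (2), and a regular modulus $\omega$. The following are equivalent:*

*(i) For every problem in $\mathbb R^p$ satisfying A2, A3 and (3), and every $X_0$, we have $d(X_n,K)\to0$ w.p.1 on the event $\{\sup_n\|X_n\|<\infty\}$.*

*(ii) Either $p\le3$, or $\int_0^1\omega(s)s^{-1}ds<\infty$.*

## 4 Conclusion

Convexity of the cost cannot simply be deleted from the convergence theorem of [14], even if only stationarity is sought. It can be deleted in dimension at most three, and in any dimension under a Dini error bound. Both conditions are sharp in the sense of Corollary 1.

The example fails with probability at least $1-\eta$, and its constraints depend on the design parameters. We have not determined whether failure can have probability one, or whether the Dini condition remains necessary for parameters other than (2).

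## Appendix

Throughout, $C$ denotes a finite constant that may change from line to line. Let $F_\delta=f+\delta\psi$, and define the martingale differences
$$\xi_{n+1}=\gamma_{n+1}\delta_{n+1}\big(\nabla\psi(X_n)-h'(g(X_n,Y_{n+1}))\nabla_xg(X_n,Y_{n+1})\big).$$
For any points $V_n$, the recursion (1) gives
$$\|X_{n+1}-V_n\|^2=\|X_n-V_n\|^2-2\gamma_{n+1}\nabla F_{\delta_{n+1}}(X_n)^T(X_n-V_n)+\varepsilon_{n+1},\tag{5}$$
where
$$\varepsilon_{n+1}=2(X_n-V_n)^T\xi_{n+1}+\|X_{n+1}-X_n\|^2.$$

### Proof of Theorem 1

We construct the curve $\Lambda$, then a route that winds toward it, and then constraints that force the iterates to follow the route.

**The curve.** Let $b=1000$ and $\ell_k=b^{-k}$. The *spindle* of a segment $[a,a']\subset\mathbb R^3$ consists of the points whose orthogonal projection $o$ on its line lies in $[a,a']$, and whose distance from $o$ is at most $\frac13\min\{\|o-a\|,\|o-a'\|\}$. If the segment has length $\ell$, its spindle has diameter $\ell$ and lies within $\ell/6$ of it. Spindles of distinct edges of a cubic lattice meet at most in a common endpoint.

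Fix a self-avoiding lattice path in $\{0,\dots,99\}^2$ that starts at $(0,0)$ and has $9990$ edges. In the straight lattice path from $0$ to $be_1$, replace the edge $[ie_1,(i+1)e_1]$ by a detour for each $i=450,452,\dots,548$. The detour follows the fixed path in the plane $u_1=i$, steps to the plane $u_1=i+1$, and follows the fixed path back.

The result, called the *generator*, is self-avoiding and non-planar, and has $1000+100\cdot9990=b^2$ edges. The spindles of its edges lie in the spindle of $[0,be_1]$. This is clear for edges on the axis. The other spindles have $449\le u_1\le550$ and lie within $141<449/3$ of the axis.

Let $Q=5b^2$, and let $\Gamma_0$ be the lattice path with successive corners
$$e_1,\quad(Q+1)e_1,\quad(Q+1)e_1+3e_2,\quad-Qe_1+3e_2,\quad-Qe_1,\quad0.$$
It has $N=4Q+7$ unit edges. Obtain $\Gamma_{k+1}$ from $\Gamma_k$ by replacing each edge with a scaled copy of the generator, aligned with the lattice. By induction, $\Gamma_k$ is a self-avoiding path in $\ell_k\mathbb Z^3$.

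Parameterize $\Gamma_k$ by $[0,1]$ with constant speed $N/\ell_k$, so that each edge takes time $\ell_k^2/N$. For $j\ge k$, the point $\Gamma_j(t)$ lies in the spindle of the edge of $\Gamma_k$ traversed at time $t$. Hence the paths converge uniformly to a curve $\Gamma$, which agrees with $\Gamma_k$ at its vertices, and
$$\|\Gamma_k(t)-\Gamma(t)\|\le\ell_k,\qquad2+2\|\Gamma_k(t)\|\le N.\tag{6}$$
Call a pair $(t,t')$ *closing* if $t\ge1-Q/N$ and $t'\le Q/N$.

**Lemma 1.** *(i) The first coordinate of $\Gamma_k(t)$ is at least $1$ for $t\le Q/N$, and at most $-\ell_k$ for $1-Q/N\le t\le1-\ell_k^2/N$. Also, $\Gamma_k(1-\ell_k^2/N)=-\ell_ke_1$.*

*(ii) If $(t,t')$ is not closing, then $t-t'\le\frac14\|\Gamma(t)-\Gamma(t')\|^2$.*

*Proof.* The spindles along the first side of $\Gamma_0$ lie in $\{u_1\ge1\}$. Those along the last side lie in $\{u_1<0\}\cup\{0\}$. The vertices of $\Gamma_k$ belong to $\ell_k\mathbb Z^3$, and its last edge is on the axis. This gives (i).

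For (ii), assume $t>t'$. If $t-t'>2\ell_k^2/N$, the corresponding edges of $\Gamma_k$ are disjoint, so that
$$\|\Gamma(t)-\Gamma(t')\|\ge2\ell_k/3.$$
Take the least such $k\ge0$. If $k\ge1$, then $t-t'\le2b^2\ell_k^2/N\le\ell_k^2/9$, which proves the claim. The case $k=0$, $t-t'\le1/9$ follows in the same way.

If $t-t'>1/9$, the two edges of $\Gamma_0$ are separated by more than $N/9-2$ edges. Since the pair is not closing, they are at distance at least $3$. Hence $\|\Gamma(t)-\Gamma(t')\|\ge2$. ∎

Define
$$\Phi(t)=\big(\Gamma(t),\ t-1+\|\Gamma(t)\|^2\big),\qquad D_0=\operatorname{conv}\Phi([0,1]),\qquad\Lambda=\Phi([0,1])\cup[0,x^*].$$
Then $\Phi(0)=x^*$, $\Phi(1)=0$ and $f_0(\Phi(t))=t-1$. By concavity, $x^*$ is the only minimizer of $f_0$ over $D_0$. For $0<a<1$ the point $ax^*$ is not stationary, because
$$\nabla f_0(ax^*)^T(x^*-ax^*)=-2a(1-a)<0.$$

The set $D_0$ has non-empty interior. Indeed, $\Phi(0),\Phi(1/N),\Phi(2/N)$ are not collinear, although their $u$-components are. A hyperplane containing $D_0$ would therefore be parallel to the $z$-axis, and $\Gamma$ would be planar.

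**The route.** Put
$$\theta_k=30b^2\ell_k^2,\qquad\varrho_k=\ell_{k+2}/N^2,\qquad W_k(t,\theta)=\big(\Gamma_k(t),\ t-1-\theta+\|\Gamma_k(t)\|^2\big).$$
Note that $\theta_{k+1}-\theta_{k+2}\ge29\ell_k^2$. Fix $k_0$ so large that $\theta_{k_0}\le\varrho_{k_0}/32$, and integers $E_k$, $k\ge k_0$, with
$$1\le E_k\le\ell_k^{-2},\qquad\sum_kE_k\ell_k^2=\infty.\tag{7}$$
For Theorem 1 one may take $E_k=\ell_k^{-2}$. Starting from $s_{k_0}=0$, let
$$t_k=\min\{s_k+E_k\ell_k^2/N,\ 1\},\qquad\hat t_k=\min\{t_k,\ 1-\ell_k^2/N\}.$$
Set $s_{k+1}=t_k$ if $t_k<1$, and $s_{k+1}=0$ otherwise. The times $s_k,t_k,\hat t_k$ are vertex times of $\Gamma_k$, and $t_k-s_k\le1/N$. *Level $k$* of the route consists of the following pieces:

1. A *climb* $W_k(t,\theta_k)$, with $t$ increasing from $s_k$ to $\hat t_k$.
2. A *lift* $W_k(\hat t_k,\theta)$, with $\theta$ decreasing from $\theta_k$. If $t_k<1$, it ends at $\theta=\theta_{k+1}$. If $t_k=1$, it ends at $\theta=\theta_{k+1}+(1-1/N)\ell_k^2$, that is, at the point $v^-=(-\ell_ke_1,-\theta_{k+1})$.
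3. Only if $t_k=1$, a *slide* along the segment from $v^-$ to $v^+=(e_1,-\theta_{k+1})$.

Each level ends where the next begins. By (7), there are infinitely many slides, so the route has limit set $\Lambda$. Points of climbs and lifts are called *ascending*. Along them, $\theta$ is non-increasing.

**Lemma 2.** *If $v$ is an ascending point of level $k$ and $v'$ is any later point of the route, then*
$$\nabla f_0(v)^T(v'-v)\ge\frac{\ell_{k+1}}{N^2}\|v'-v\|.$$

*Proof.* The points $v'$ satisfying the inequality form a convex set, so we may assume that $v'$ is ascending. Write $v=(u,z)=W_k(t,\theta)$, $v'=(u',z')=W_j(t',\theta')$, and $\nu=\|u'-u\|$. The left-hand side is
$$\Delta=f_0(v')-f_0(v)+\nu^2=(t'-t)+(\theta-\theta')+\nu^2.$$
We first show that $\Delta\ge\ell_{k+1}\nu/N$, distinguishing three cases.

If $j\le k+1$ and no slide intervenes, then $\nu\le N(t'-t)/\ell_{k+1}$, which suffices.

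If $(t,t')$ is closing, Lemma 1(i) gives $\nu\ge1+\ell_k$. Hence $\Delta\ge\nu^2-1\ge\ell_k\nu$. This covers the case in which $j=k+1$ and a slide intervenes.

Otherwise $j\ge k+2$, so $\theta-\theta'\ge29\ell_k^2$. Lemma 1(ii) and (6) give
$$t-t'\le\tfrac14(\nu+2\ell_k)^2\le\tfrac12\nu^2+2\ell_k^2.$$
Thus $\Delta\ge\frac12\nu^2+27\ell_k^2\ge\ell_k\nu$.

Finally, $z'-z=\Delta+2u^T(u'-u)$. By (6), $\|v'-v\|\le\Delta+(N-1)\nu\le N^2\Delta/\ell_{k+1}$. ∎

**Guiding constraints.** On each piece of level $k$, let $r=\varrho_k$, $\tau=10^{-8}r^2$ and $\ell=\ell_k$. Place *marks* on the piece, including both endpoints. Use as few as possible subject to the following rules:

- On a climb or lift, $f_0$ increases by at most $\tau/3$ between consecutive marks.
- On a slide, consecutive marks are at distance at most $\tau/(3\ell)$.

Since $\tau$ is a constant multiple of $\ell_k^2$,
$$\text{level }k\text{ has at most }C(E_k+b^k)\text{ marks}.\tag{8}$$
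List the marks in order as $v_1,v_2,\dots$, with a junction listed once for each of its pieces. Let $r_m,\tau_m$ be the corresponding values of $r,\tau$, so that $r_m/b\le r_{m+1}\le r_m$.

For a mark on a climb or lift, define
$$S_m=\{v_m\},\qquad G_m(x)=r_m\|x-v_m\|_\infty-\nabla f_0(v_m)^T(x-v_m).$$
For a mark $v_m=(ae_1,z^*)$ on a slide, let $S_m=[v_m,v^+]$, $\bar a=\min\{a,\ell\}$, and
$$\begin{aligned}G_m(x)={}&r_m\max\{|u_2|,|u_3|,|z-z^*|,u_1-1,\bar a-u_1\}\\&+2(u_1-1)_++2\ell(\bar a-u_1)_+-(z-z^*).\end{aligned}$$
Each $G_m$ is a maximum of at most $32$ affine functions. These have uniformly bounded coefficients, and their gradients have norm at least $1/2$.

**Lemma 3.** *There are constants $C_1\le C_2$ such that, for every $m$:*

*(a) $G_m\le0$ on the route from $v_m$ onward. In particular, $G_m\le0$ on $D_0$ and on $S_j$ for $j\ge m$.*

*(b) If $d(x,S_m)\le r_m/8$, then $\nabla f_0(x)^T(x-\Pi_{S_m}x)+G_m(x)\ge r_md(x,S_m)/4$.*

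*(c) For $x\in S_m$, $d(x,S_{m+1})\le r_{m+1}/32$ and $G_{m+1}(x)\le\tau_{m+1}$.*

*(d) For $x\in S_m$, $d(x,D_0)\le C_1\tau_{m+1}$.*

*(e) For $x\in S_m$ and $j>m$, $G_j(x)\le C_2(j-m)^2\tau_m$.*

*Proof.* (a) For a climb or lift, this is Lemma 2. Consider a slide of level $k$. Then $G_m=0$ on $S_m$, and by convexity it remains to treat later ascending points $x=(u,z)=W_j(t',\theta')$.

If $u_1\ge1$, then
$$G_m(x)=r_m\|x-v^+\|_\infty-\nabla f_0(v^+)^T(x-v^+).$$
This is non-positive by Lemma 2, applied at the first point $v^+$ of level $k+1$.

If $u_1<1$, then $t'>Q/N$, and hence $j\ge k+2$. Lemma 1(ii) for the pair $(1,t')$ gives $1-t'\le\frac12\|u\|^2+\frac12\ell^2$. Therefore
$$z-z^*\ge\tfrac12\|u\|^2+28\ell^2\ge6\ell(\|u\|+\ell),$$
and so $G_m(x)\le3\ell(\|u\|+\ell)-\frac12(z-z^*)\le0$.

The statement for $D_0$ follows by taking limits and convex combinations.

(b) Let $\bar x=\Pi_{S_m}x$. We claim that
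$$\nabla f_0(\bar x)^T(x-\bar x)+G_m(x)\ge r_m\|x-\bar x\|_\infty.\tag{9}$$
For a climb or lift this is an identity. For a slide, the left-hand side equals
$$r_m\max\{|u_2|,|u_3|,|z-z^*|,u_1-1,\bar a-u_1\}+2\ell(\bar a-u_1)_++2a(a-u_1)_+.$$
If $a\le\ell$, then (9) follows from $\bar a=a\ge-\ell$. If $a>\ell$, it follows from $2a\ge r_m$.

The right-hand side of (9) is at least $r_m\|x-\bar x\|/2$. Replacing $\nabla f_0(\bar x)$ by $\nabla f_0(x)$ loses at most $2\|x-\bar x\|^2\le r_m\|x-\bar x\|/4$.

(c) At a junction, $S_m\subset S_{m+1}$ and the claim follows from (a). Within a slide, the distance is at most $\tau/(3\ell)\le r/32$, and $G_{m+1}\le(r+2\ell)\tau/(3\ell)\le\tau$ on $S_m$.

Within a climb or lift, let $\sigma\le\tau/3$ be the increase of $f_0$, and $\nu$ the norm of the change in $u$. Then $\nu\le\sigma N/\ell\le\sigma/r$, so $\nu^2\le\sigma$. Lemma 2 gives $r\|v_{m+1}-v_m\|\le2\sigma$. Hence the distance is at most $r/32$, and $G_{m+1}(v_m)\le2\sigma+\sigma-\nu^2\le\tau$.

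(d) Write a time $t$ as a convex combination of adjacent vertex times of $\Gamma_k$. The same combination of the values of $\Phi$ belongs to $D_0$. It differs from $W_k(t,\theta)$ only in the last coordinate, and by at most $\theta+\ell_k^2/4$. Thus ascending points of level $k$, and by convexity all points of level $k$, are within $C\ell_k^2$ of $D_0$.

(e) By (a), we may assume that $x$ lies on the route between $v_m$ and $v_j$. Let $i=j-m$. The distance estimates in (c) apply to any two points between consecutive marks. Also, on a slide $f_0$ increases at rate at most $2\ell$. Hence every $x'$ on the route between $x$ and $v_j$ satisfies
$$\|x'-x\|\le ir_m,\qquad f_0(x')-f_0(x)\le i\tau_m.$$
If $v_j$ is on a climb or lift, taking $x'=v_j$ gives $G_j(x)\le ir_m^2+i\tau_m$.

Suppose that $v_j$ is on a slide, whose parameter satisfies $\ell\le Cr_m$. If $x$ is on the same slide, then $G_j(x)\le6\ell^2$. Otherwise, taking $x'=v^-$ gives
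$$\|u\|\le\ell+ir_m,\qquad|z-z^*|\le ir_m,\qquad z^*-z\le i\tau_m+\ell^2.$$
Since $(u_1-1)_+\le\|u\|^2$, every term of $G_j(x)$ is at most $Ci^2r_m^2$. ∎

**The function $g$.** Let $\lambda\in(0,1]$, $\kappa\in(0,\lambda]$ and integers $0=n_1<n_2<\cdots$ be parameters. Put
$$\bar\delta_m=\delta_{n_m+1},\qquad\pi_m=\frac{\kappa\tau_m}{\bar\delta_mh(\lambda\tau_m)},\qquad\zeta_m=\sum_{n>n_m}\gamma_n^2\delta_n^2.$$
We require, for all $m\ge1$ and $j\ge m+2$,
$$16b\kappa\sup_n\gamma_n\le1,\qquad\pi_m\le2^{-m}/100,\tag{10}$$
$$\kappa\sum_{n_m<n\le n_{m+1}}\gamma_n\ge2b,\qquad\zeta_{m+1}\le2^{-m}r_{m+1}^4,\tag{11}$$
$$66\,\bar\delta_{m+1}\pi_j\,h\big(\lambda C_2(j-m)^2\tau_m\big)\le2^{m-j}\kappa\tau_m.\tag{12}$$
For any $\lambda$, these conditions can be met by choosing $\kappa$ small, and then $n_2,n_3,\dots$ successively. Each $n_j$ is subject to finitely many conditions involving its predecessors, and by A1 they hold when $n_j$ is large.

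Let $\mathcal A_m$ be the following weighted family of affine functions. It contains the functions defining $G_m$, each with weight $\pi_m$. It also contains the *net functions*
$$x\mapsto e^Tx-\max_{x'\in D_0}e^Tx'-C_1\tau_m,$$
where $e$ ranges over a $\tau_m$-net of the unit sphere with at most $C\tau_m^{-3}$ elements. The net functions share a total weight $\pi_m$ equally.

Enumerate the members of all the families as $\alpha_1,\alpha_2,\dots$, with weights $w_1,w_2,\dots$. By (10), $2\sum w_i<1$. Since $\mu$ has a positive density, there are radii $R_i\uparrow\infty$ with $\mu\{\|y\|>R_i\}=2\sum_{j\ge i}w_j$. Choose $C^\infty$ functions $\chi_i:\mathbb R^q\to[0,1]$, supported in $\{R_i<\|y\|<R_{i+1}\}$, with $\mu\{\chi_i=1\}\ge w_i$. Define
$$g(x,y)=\lambda\Big(-1+\sum_i\chi_i(y)\big(1+\alpha_i(x)\big)\Big).$$
The sum is locally finite. On the $i$th shell, $g/\lambda$ is a convex combination of $-1$ and $\alpha_i(x)$. Hence the coefficients of $g$ are smooth and bounded, and
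$$\sum_iw_ih(\lambda\alpha_i(x))\le\psi(x)\le2\sum_iw_ih(\lambda\alpha_i(x)).\tag{13}$$

All $\alpha_i$ are non-positive on $D_0$, and the net functions exclude every other point. Thus $D=D_0$, and A3 holds. If $x^\circ$ is the center of a ball of radius $s$ in $D_0$, then $\alpha_i(x^\circ)\le-s/2$ for all $i$. This proves Theorem 1(i).

**Lemma 4.** *Let $f=\kappa f_0$ and $\beta_m=r_m/(64b)$. If $\bar\delta_m\le\delta\le\bar\delta_{m+1}$ and $d(x,S_m)\le r_m/8$, then*
$$\nabla F_\delta(x)^T(x-\Pi_{S_m}x)\ge\frac{\kappa r_m}{4}\Big(d(x,S_m)-\frac{\beta_m}{2}\Big).$$

*Proof.* Convexity of $h$ gives $h(\lambda t)\ge(t/\tau_m-1)h(\lambda\tau_m)$ for all $t$. By (13),
$$\delta\psi(x)\ge\kappa(G_m(x)-\tau_m).$$

Next, apply the upper bound in (13) at $\bar x=\Pi_{S_m}x$. By Lemma 3(a),(d), the families $\mathcal A_1,\dots,\mathcal A_m$ and the net functions of $\mathcal A_{m+1}$ contribute nothing to $\delta\psi(\bar x)$. By Lemma 3(c), the rest of $\mathcal A_{m+1}$ contributes at most $64\kappa\tau_{m+1}$. By Lemma 3(d),(e) and (12), all later families together contribute at most $\kappa\tau_m$.

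Since $\psi$ is convex, it follows that
$$\delta\nabla\psi(x)^T(x-\bar x)\ge\delta\psi(x)-\delta\psi(\bar x)\ge\kappa(G_m(x)-66\tau_m).$$
Now use Lemma 3(b) and $66\tau_m\le r_m\beta_m/8$. ∎

*Proof of Theorem 1(ii).* For $n_m\le n<n_{m+1}$, use (5) with $V_n=\Pi_{S_m}X_n$. Let $\tilde\varepsilon_{n+1}=\varepsilon_{n+1}$ if $d(X_n,S_m)\le r_m/8$, and $\tilde\varepsilon_{n+1}=0$ otherwise. In the first case $X_n$ lies in a fixed bounded set, so
$$\|\xi_{n+1}\|+\|X_{n+1}-X_n\|\le C\lambda\gamma_{n+1}\delta_{n+1},\tag{14}$$
where $C$ does not depend on $\lambda$, $\kappa$ or $\{n_m\}$. Applying Doob's inequality to the martingale part, and Markov's inequality to the quadratic part, gives
$$\mathsf P\Big(\max_{n_m\le i<j\le n_{m+1}}\ \sum_{i<n\le j}\tilde\varepsilon_n>\beta_m^2\Big)\le C\lambda^2\zeta_m/r_m^4.$$
By (11), these probabilities sum to at most $C\lambda^2(1+\zeta_1/r_1^4)$. Choose $\lambda$ first, so that this is at most $\eta$. We work outside the union of these events.

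Let $\|X_0-x^*\|\le r_1/32$. We show by induction that
$$d(X_{n_m},S_m)\le r_m/16.\tag{15}$$
For $m=1$ this follows from the choice of $k_0$. Assume (15), and write $r=r_m$, $\beta=\beta_m$, $d_n=d(X_n,S_m)$. For $n_m\le n<n_{m+1}$ with $d_n\le r/8$, (5) and Lemma 4 give
$$d_{n+1}^2\le d_n^2-\tfrac12\kappa\gamma_{n+1}r(d_n-\beta/2)+\tilde\varepsilon_{n+1}.$$
By (10), the middle term never adds more than $\beta^2$.

Let $n_m<n\le n_{m+1}$, and suppose that $d_i\le r/8$ for $n_m\le i<n$. If all these $d_i$ exceed $\beta$, then
$$d_n^2\le\frac{r^2}{256}+\beta^2-\frac{\kappa r\beta}{4}\sum_{n_m<i\le n}\gamma_i.\tag{16}$$
Otherwise, summing from the last $i<n$ with $d_i\le\beta$ gives $d_n^2\le3\beta^2$. In both cases $d_n\le r/8$, so this bound persists up to $n_{m+1}$.

At $n=n_{m+1}$, the right-hand side of (16) is negative by (11). Hence $d_{n_{m+1}}\le2\beta\le r_{m+1}/32$, and Lemma 3(c) gives (15) for $m+1$.

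Thus $d(X_n,S_m)\le r_m/8$ whenever $n_m\le n\le n_{m+1}$. The sequence is bounded, and its limit points lie in $\Lambda$. Each $\Phi(t)$ is a limit of marks on climbs, and hence a limit point. During each slide, the iterates pass from near $0$ to near $x^*$ inside a shrinking neighborhood of $[0,x^*]$. Their increments vanish by (14), so every point of that segment is also a limit point. ∎

### Proof of Theorem 2

It suffices to work on the event $\{\sup_n\|X_n\|\le\rho\}$, for a fixed $\rho$ with $D\cap B_\rho\ne\emptyset$. Multiplying $f$ by a smooth cutoff equal to one on $B_{\rho+1}$ changes neither these runs nor $K\cap B_\rho$. We may therefore assume that $f$ and $\nabla f$ are bounded, and that $\nabla f$ has Lipschitz constant $L>0$. Then (5) and convexity of $\psi$ give, with $\delta=\delta_{n+1}$,
$$\begin{aligned}\|X_{n+1}-V_n\|^2\le{}&\|X_n-V_n\|^2+\varepsilon_{n+1}\\&-2\gamma_{n+1}\big[F_\delta(X_n)-F_\delta(V_n)-\tfrac L2\|X_n-V_n\|^2\big].\end{aligned}\tag{17}$$

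By A1 and A3,
$$\mathsf E\sum_n\big(\|\xi_{n+1}\|^2+\|X_{n+1}-X_n\|^2\big)I_{\{\|X_n\|\le\rho\}}<\infty.$$
Hence, w.p.1 on our event, $X_{n+1}-X_n\to0$. By the martingale convergence theorem, $\sum\varepsilon_n$ also converges, provided each $V_n$ is a measurable function of $X_n$ and these functions are uniformly bounded on $B_\rho$. It converges for all constant choices of $V_n$ simultaneously, because $\sum\xi_n$ and $\sum X_n^T\xi_{n+1}$ converge.

Define
$$M_\delta(x)=\min_v\{F_\delta(v)+L\|v-x\|^2\},\qquad M(x)=\min_{v\in D}\{f(v)+L\|v-x\|^2\}.$$
Both problems are strongly convex. Their minimizers $P_\delta(x)$ and $P(x)$ are continuous in $x$. Moreover, $P(x)=x$ exactly when $x\in K$, and then $M(x)=f(x)$.

For $x\in B_\rho$, comparison with a fixed point of $D$ gives $\|P_\delta(x)\|\le C$ and $\psi(P_\delta(x))\le C/\delta$. Hence
$$\epsilon(\delta):=\sup_{x\in B_\rho}d(P_\delta(x),D)\to0\quad\text{as }\delta\to\infty.$$
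Testing the definition of $M(x)$ with $\Pi_DP_\delta(x)$ gives
$$M_\delta(x)\le M(x)\le M_\delta(x)-\delta\psi(P_\delta(x))+C\epsilon(\delta),\qquad x\in B_\rho.\tag{18}$$
With $V_n=P(X_n)$, (17) yields
$$M(X_{n+1})\le M(X_n)-2L\gamma_{n+1}H_n+L\varepsilon_{n+1},\tag{19}$$
where $H_n=F_{\delta_{n+1}}(X_n)-M(X_n)+\frac L2\|X_n-P(X_n)\|^2$. Since $F_\delta\ge M_\delta$, and $f\ge M$ on $D$,
$$H_n\ge\tfrac L2\|X_n-P(X_n)\|^2-C\epsilon(\delta_{n+1}),\qquad H_n\ge0\ \text{ if }X_n\in D.\tag{20}$$

The next lemma is a Morse–Sard statement of a known type (compare [12, Lemma 3.2]). We include the standard density argument.

**Lemma 5.** *If $p\le3$, the compact set $Z=f(K\cap\partial D\cap B_\rho)$ has Lebesgue measure zero.*

*Proof.* Stationarity gives $|f(x)-f(x')|\le\frac L2\|x-x'\|^2$ for $x,x'\in K$. The set $\partial D\cap B_\rho$ lies in the image of a large sphere under $\Pi_{D\cap B_\rho}$, and so in finitely many Lipschitz images of a square. It thus suffices to show that $\varphi(A)$ is null whenever $A\subset\mathbb R^2$ is compact and $|\varphi(a)-\varphi(a')|\le C\|a-a'\|^2$ on $A$.

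Such a map takes null sets to null sets. Let $a$ be a density point of $A$, and $n\ge1$. For all small $s$, each point of $A$ within $s$ of $a$ is joined to $a$ by a chain in $A$ of $n$ steps, each of length at most $3s/n$. The image of these points therefore has diameter at most $18Cs^2/n$. By Vitali's theorem, almost all of $A$ is covered by disjoint discs of this kind with radii at most one. The measure of $\varphi(A)$ is then $O(1/n)$, and $n$ is arbitrary. ∎

**Lemma 6.** *Under (a) or (b), $M(X_n)$ converges w.p.1 on the event considered.*

*Proof.* Assume (a), so that $\epsilon(\delta)\le C\omega(C/\delta)$. The function $\delta\mapsto M_\delta(x)$ is concave, with supergradient $\psi(P_\delta(x))$. By (18), for $\delta\le\delta'$ and $x\in B_\rho$,
$$M_{\delta'}(x)-M_\delta(x)\le C\int_\delta^{\delta'}\omega(C/s)\,\frac{ds}{s}.$$
For $V_n=P_{\delta_{n+1}}(X_n)$, the bracket in (17) is non-negative. Therefore
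$$M_{\delta_{n+2}}(X_{n+1})\le M_{\delta_{n+1}}(X_n)+L\varepsilon_{n+1}+C\int_{\delta_{n+1}}^{\delta_{n+2}}\omega(C/s)\,\frac{ds}{s}.$$
By (4), the last two terms form a convergent series. The bounded sequence $M_{\delta_{n+1}}(X_n)$ thus converges, and by (18) so does $M(X_n)$.

Assume (b), and suppose that $M(X_n)$ does not converge. By Lemma 5, there is a non-degenerate closed interval $I$, disjoint from $Z$, strictly between its lower and upper limits. On the compact set $\{x\in B_\rho\setminus\operatorname{int}D:M(x)\in I\}$, the function $\|x-P(x)\|$ does not vanish. By (20), $H_n\ge0$ for all large $n$ with $M(X_n)\in I$.

Since $M(X_{n+1})-M(X_n)\to0$ and $\sum\varepsilon_n$ converges, (19) allows only finitely many upcrossings of $I$. This is a contradiction. ∎

*Proof of Theorem 2.* With $V_n=\Pi_DX_n$, (17) gives
$$d(X_{n+1},D)^2\le d(X_n,D)^2-\gamma_{n+1}\big(2\delta_{n+1}\psi(X_n)-C\big)+\varepsilon_{n+1}.$$
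Fix $s>0$. For all large $n$ with $d(X_n,D)\ge s$, the middle term is at most $-\gamma_{n+1}$. Hence $d(X_n,D)<s$ infinitely often. Summing from the most recent such time gives $\limsup d(X_n,D)\le s$. All limit points are therefore feasible.

Suppose that a limit point $\hat x$ is not in $K$. By (20), there are $s,c>0$ such that $H_n\ge c$ for all large $n$ with $\|X_n-\hat x\|\le2s$. By (19), the iterates cannot remain in this ball forever. There are thus arbitrarily late times $i$ with $\|X_i-\hat x\|\le s$, each followed by a first exit time $j$.

By (19) and Lemma 6, $\sum_{i<n\le j}\gamma_n\to0$ along these passages. On the other hand, (17) with $V_n=\hat x\in D$ gives
$$4s^2\le s^2+C\sum_{i<n\le j}\gamma_n+\sum_{i<n\le j}\varepsilon_n,$$
which is impossible for late passages. Hence $d(X_n,K)\to0$. Since $f=M$ on $K$, the sequence $f(X_n)$ converges. ∎

### Proof of Theorem 3

We use the construction for Theorem 1, with particular choices of $E_k$ and $n_m$. Let $\tilde\omega(T)=\omega(e^{-T})$. This function is positive, non-increasing and not integrable at infinity. By regularity, $T^2\tilde\omega(T)$ is non-decreasing for $T\ge T_0$, for some $T_0\ge1$.

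Let $E_k$ be the largest integer $E\le\ell_k^{-2}$ with $\tilde\omega(E)\ge\ell_k^2$. Take $k_0$ so large that $E_{k_0}\ge T_0$. Since $\tilde\omega(bE_k)\ge b^{-2}\tilde\omega(E_k)\ge\ell_{k+1}^2$, we have $E_{k+1}\ge bE_k$. By (8),
$$m\le CE_k\quad\text{for every mark }v_m\text{ of level }k.\tag{21}$$

Condition (7) is clear if $E_k=\ell_k^{-2}$ infinitely often. Otherwise, for all large $k$,
$$\sum_{E_k<E\le E_{k+1}}\tilde\omega(E)\le E_{k+1}\ell_k^2=b^2E_{k+1}\ell_{k+1}^2,$$
and (7) follows from $\sum_E\tilde\omega(E)=\infty$.

Choose $\lambda$ and $\kappa$ as before, and let $n_m=J^{m-1}-1$ for an integer $J\ge2$. Under (2),
$$\pi_m=\frac{\kappa J^{-c_2(m-1)}}{\lambda^2\tau_m},\qquad\sum_{n_m<n\le n_{m+1}}\gamma_n\ge\log J,\qquad\zeta_{m+1}\le CJ^{-(2c_1-2c_2-1)m}.$$
Since $r_m\ge r_1b^{1-m}$, conditions (10) and (11) hold for large $J$. With $i=j-m\ge2$, the left-hand side of (12) is at most
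$$66\,C_2^2\,i^4b^{2i}J^{-c_2(i-1)}\kappa\tau_m.$$
Hence (12) also holds for large $J$, uniformly in $m$ and $j$. Fix such a $J$. The conclusions of Theorem 1 then hold, and it remains to verify (3).

Each net function of $\mathcal A_m$ has weight at least $\pi_m\tau_m^3/C\ge e^{-Cm}$. For $x\in B_\rho\setminus D_0$,
$$d(x,D_0)=\max_{\|e\|=1}\Big(e^Tx-\max_{x'\in D_0}e^Tx'\Big),$$
so one of these functions has value at least $d(x,D_0)-C_\rho\tau_m$ at $x$. By (13) and (21), there is $C_3\ge1$ such that
$$d(x,D_0)\le C_\rho\ell_k^2+e^{C_3E_k}\sqrt{\psi(x)},\qquad k\ge k_0.\tag{22}$$

Write $\psi(x)=e^{-T}$. If $T$ is bounded above, (3) holds after enlarging $C_\rho$. For large $T$, let $k$ be the largest index with $C_3E_k\le T/4$. Then
$$\ell_k^2\le b^2\tilde\omega(E_{k+1})\le b^2\tilde\omega\big(T/(4C_3)\big)\le16b^2C_3^2\,\tilde\omega(T).$$
The last term in (22) is at most $e^{-T/4}\le CT^{-2}\le C\tilde\omega(T)$. Since $\tilde\omega(T)=\omega(\psi(x))$, this proves (3). ∎
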